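# BAYES ESTIMATION OF THE MEAN OF AN INFINITE-DIMENSIONAL NORMAL DISTRIBUTION UNDER A PRIOR MASS CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

We study the posterior mean in the infinite-dimensional normal model when no entropy or testing condition is imposed. For every prior with bounded support, it is consistent in mean square at every point of the support, although the posterior distribution need not be. No tail condition can replace boundedness. We then determine, up to universal constants, its largest risk over all priors on a given bounded closed convex set that have prior mass rate $\varepsilon$ at the true mean, provided that $n\varepsilon^2$ exceeds a logarithmic threshold. The answer is $\varepsilon\rho$, where $\rho$ is the minimax separation radius for testing the true mean with error exponent $n\varepsilon^2$. We apply this to mixtures of two priors, each carried by a Sobolev ellipsoid and rate optimal on it. Such a mixture need not adapt, and we find the exact power of $n$ that can be lost. Finally, in any dominated i.i.d. model, the Bayes density estimator is consistent in expected $L_1$ distance under Schwartz's condition, provided that the prior is carried by a Kullback–Leibler ball of finite radius about the truth.

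*AMS subject classifications.* Primary 62G20; secondary 62C10, 62G05, 62G10.

*Key words and phrases.* Adaptation, Bayes estimator, consistency, prior mass, separation rate.

**1. Introduction.** Let $\mathbf X=(X_1,X_2,\dots)$ have independent coordinates $X_i\sim N(\theta_i,n^{-1})$, where $\theta\in\ell_2$ is unknown. This is the sequence form of the white noise model. Equivalently, $\mathbf X$ is the average of $n$ independent vectors $\mathbf Y_1,\dots,\mathbf Y_n$ with mean $\theta$ and identity covariance. We write $\theta_0$ for the true mean and $\|\cdot\|$ for the $\ell_2$ norm. A prior $\Pi$ on $\ell_2$ gives a posterior $\Pi(\cdot|\mathbf X)$ and a Bayes estimator $\hat\theta=\int\theta\,d\Pi(\theta|\mathbf X)$. Their risks are
$$
S_n(\theta_0,\Pi)=E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta|\mathbf X),\qquad R_n(\theta_0,\Pi)=E_{\theta_0}\|\hat\theta-\theta_0\|^2 .
$$

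Belitser and Ghosal (2003) considered the normal priors with variances $i^{-(2q+1)}$, each of which is rate optimal for one smoothness $q$. They proved that a mixture over a discrete set of values of $q$, with any positive weights, is optimal for all of them. Their argument combines a lower bound for the prior mass near $\theta_0$, an entropy bound, and a calculation with normal marginal likelihoods that excludes the coarser models. Only the first of these passes automatically from a good component to a mixture. It is therefore natural to ask what prior mass yields by itself, and whether adaptation is a property of Bayesian mixing or of the particular priors being mixed.

We measure prior mass by the *prior mass rate* $\varepsilon_n=\varepsilon_n(\theta_0,\Pi)$, defined by
$$
\varepsilon_n^2=-\frac2n\log\int e^{-n\|\theta-\theta_0\|^2/2}\,d\Pi(\theta).
$$
The usual condition $\Pi(\|\theta-\theta_0\|\le\varepsilon)\ge e^{-n\varepsilon^2}$ implies $\varepsilon_n^2\le3\varepsilon^2$. Also, $\varepsilon_n\to0$ whenever $\theta_0$ is in the support of $\Pi$.

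The general theorems of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000) require tests or entropy bounds in addition to prior mass. For the posterior distribution some such requirement is unavoidable [Barron (1988); Barron, Schervish and Wasserman (1999)]. General results on the Bayes estimator are usually deduced from results on the posterior, and so carry the same requirements. Prior mass is known to suffice if the procedure is changed. One may average the estimators over sample sizes [Barron (1987)], or raise the likelihood to a power smaller than one [Walker and Hjort (2001); Zhang (2006); Dalalyan and Tsybakov (2008); Bhattacharya, Pati and Yang (2019)]. In one dimension, the error of a posterior mean has also been bounded through a distance between marginal densities [Jiang and Zhang (2009); Chen and Wu (2026)].

Adaptation over a continuum of smoothness levels is now known for many specific priors [Hoffmann, Rousseau and Schmidt-Hieber (2015); Gao and Zhou (2016); Knapik, Szabó, van der Vaart and van Zanten (2016); Rousseau and Szabó (2017)]. The general theorem of Ghosal, Lember and van der Vaart (2008) assumes that coarse models put exponentially little weighted mass near the truth. This can be enforced by weights depending on $n$ [Lember and van der Vaart (2007)].

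Our goal is to describe the unmodified Bayes estimator, at every sample size, for arbitrary priors. We first prove that $R_n\le\varepsilon_nS_n^{1/2}$. Hence the Bayes estimator of a boundedly supported prior is consistent everywhere on the support. The main result concerns any bounded closed convex parameter set and any $\varepsilon$ with $n\varepsilon^2$ above a logarithmic threshold. Over all priors on that set with $\varepsilon_n\le\varepsilon$,
$$
\sup R_n\asymp\varepsilon\,\rho_n(\varepsilon),\qquad \sup S_n\asymp\rho_n(\varepsilon)^2,
$$
where $\rho_n(\varepsilon)$ is a minimax testing radius. The second relation is close to classical theory. The first, to our knowledge, is new in both directions. For priors carried by Sobolev ellipsoids of smoothness $p<q$, we then show that mixing two optimal priors can multiply the optimal rate for $R_n$ on the smoother ellipsoid by essentially
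$$
n^{(q-p)/((4p+1)(2q+1))},
$$
and by no more. The priors in our lower bounds are artificial. They show what a general theorem can assert, and do not indicate a defect of the priors in common use.

Section 2 treats arbitrary priors. The main result is in Section 3, and adaptation is studied in Section 4. The constructions needed for the lower bounds are given in Sections 5 and 6. Section 7 extends the consistency result to i.i.d. models.

**2. Arbitrary priors.** Put $Z=\sqrt n(\mathbf X-\theta_0)$ and $h=\sqrt n(\theta-\theta_0)$, and let $\mu$ be the prior law of $h$. Under $\theta_0$ the coordinates of $Z$ are independent standard normal, and $E$ denotes expectation over $Z$. Write
$$
\ell_h=e^{\langle h,Z\rangle-\|h\|^2/2},\qquad f_\mu=\int\ell_h\,d\mu(h),\qquad d\mu_Z=\frac{\ell_h}{f_\mu}\,d\mu,\qquad b_\mu=\int h\,d\mu_Z .
$$
Then $nR_n=E\|b_\mu\|^2$ and $nS_n=E\int\|h\|^2d\mu_Z$.

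Let $G=n\varepsilon_n^2/2$, and let $\bar h$ be the mean of the probability measure $e^{G-\|h\|^2/2}d\mu$. Applying Jensen's inequality under this measure to $e^{\langle h,Z\rangle}$ and to $e^{\|h\|^2/2}$ gives
$$
f_\mu\ge e^{-G+\langle\bar h,Z\rangle},\qquad\|\bar h\|^2\le2G. \tag{2.1}
$$

THEOREM 2.1. *For every prior $\Pi$, every $\theta_0\in\ell_2$ and every $n\ge1$ with $S_n<\infty$,*
$$
R_n\le\varepsilon_n\,S_n^{1/2}. \tag{2.2}
$$
*If the support of $\Pi$ has finite diameter $D$, then $R_n\le D\varepsilon_n\to0$ at every $\theta_0$ in the support, uniformly on compact subsets of it.*

PROOF. Suppose first that $\mu$ has finite support. The Jacobian of $b_\mu$ with respect to $Z$ is the covariance matrix of $\mu_Z$. Gaussian integration by parts gives $E\langle b_\mu,Z\rangle=nS_n-nR_n$, that is,
$$
E\|b_\mu\|^2=E\int\big(\|h\|^2-\langle h,Z\rangle\big)\,d\mu_Z. \tag{2.3}
$$
For $t>0$,
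$$
\log\frac{\ell_{(1-t)h}}{\ell_h}=t\big(\|h\|^2-\langle h,Z\rangle\big)-\frac{t^2}2\|h\|^2 .
$$
Integrate with respect to $\mu_Z$ and take expectations. By Jensen's inequality, $E\ell_{(1-t)h}=1$ and (2.1),
$$
t\,nR_n-\frac{t^2}2\,nS_n\le E\log\int\ell_{(1-t)h}\,d\mu-E\log f_\mu\le G .
$$
Optimizing over $t$ gives (2.2).

If $\mu$ has bounded support, approximate the identity on the support pointwise by Borel maps with finitely many values in it. Since $E|\ell_h-\ell_{h'}|\le\|h-h'\|$, the posterior means and second moments converge boundedly in probability. The quantity $G$ also converges, so (2.2) persists.

For general $\mu$, condition on $\|h\|\le L$. This does not increase $\int\|h\|^2d\mu_Z$. As $L\to\infty$, the posterior means converge almost surely and $G$ converges, so Fatou's lemma gives (2.2).

Finally, $\varepsilon_n^2\le\delta^2-(2/n)\log\Pi(\|\theta-\theta_0\|\le\delta)$ for each $\delta>0$. The probability here is bounded away from zero on compact subsets of the support. □

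REMARK 2.1. Equality holds in (2.2) for point masses. For priors on a sphere centered at $\theta_0$, (2.3) is the familiar relation between overlap and free energy in the theory of spin glasses, and the proof reduces to a convexity argument used there [Talagrand (2011)].

The next result, proved in Section 6, shows that Theorem 2.1 does not follow from posterior consistency, and that boundedness is needed.

THEOREM 2.2. (i) *There are a prior with bounded support and a point $\theta_0$ in its support such that $\Pi(\|\theta-\theta_0\|^2\ge1/5\,|\mathbf X)\to1$ in probability along a subsequence.*

(ii) *For every increasing $\psi:[0,\infty)\to[0,\infty)$, there are a prior with $\int\psi(\|\theta\|)\,d\Pi<\infty$ and a point $\theta_0$ in its support such that $\|\hat\theta-\theta_0\|\to\infty$ in probability along a subsequence.*

**3. Convex parameter sets.** Let $\Theta\subset\ell_2$ be bounded, closed and convex, and let $\theta_0\in\Theta$. Put
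$$
D=\sup_{\theta\in\Theta}\|\theta-\theta_0\|,\qquad B_t=\{\theta\in\Theta:\|\theta-\theta_0\|\ge t\}.
$$
For a Borel set $B$, let $a_n(B)$ be the supremum of the affinity $Ef_\mu^{1/2}$ over all priors carried by $B$, with $a_n(\varnothing)=0$. Define
$$
\rho_n(\varepsilon)=\sup\{t\ge0:a_n(B_t)\ge e^{-n\varepsilon^2}\}.
$$
The minimax sum of error probabilities for testing $\theta_0$ against $B$ lies between $a_n(B)^2/2$ and $a_n(B)$ [Le Cam (1986), Chapter 16]. Thus $\rho_n(\varepsilon)$ is the separation radius of minimax testing theory [Ingster and Suslina (2003)], at an error exponent of order $n\varepsilon^2$.

THEOREM 3.1. *There are universal constants $c,C_0>0$ with the following property. Suppose that $0<\varepsilon\le D$ and $n\varepsilon^2\ge C_0+8\log(D/\varepsilon)$. Let $\mathcal P$ be the class of all priors on $\Theta$ with $\varepsilon_n(\theta_0,\Pi)\le\varepsilon$. Then*
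$$
c\,\varepsilon\rho_n(\varepsilon)\le\sup_{\Pi\in\mathcal P}R_n(\theta_0,\Pi)\le\sqrt2\,\varepsilon\rho_n(\varepsilon)
$$
*and*
$$
c^2\rho_n(\varepsilon)^2\le\sup_{\Pi\in\mathcal P}S_n(\theta_0,\Pi)\le2\rho_n(\varepsilon)^2 .
$$

The upper bounds combine Theorem 2.1 with the following version of Schwartz's argument.

LEMMA 3.1. *If $\Pi$ is any prior on $\ell_2$ with $\varepsilon_n(\theta_0,\Pi)\le\varepsilon$, then*
$$
E_{\theta_0}\Pi\{\theta\in\Theta:\|\theta-\theta_0\|>\rho_n(\varepsilon)\,|\,\mathbf X\}\le e^{-n\varepsilon^2/4}.
$$

PROOF. For $t>\rho_n(\varepsilon)$, let $f'$ be the contribution of $B_t$ to $f_\mu$. Then $E(f')^{1/2}\le e^{-n\varepsilon^2}$, while (2.1) gives $Ef_\mu^{-1/2}\le e^{3n\varepsilon^2/8}$. By the Cauchy–Schwarz inequality,
$$
E(f'/f_\mu)\le E(f'/f_\mu)^{1/4}\le e^{-5n\varepsilon^2/16}.
$$
Now let $t\downarrow\rho_n(\varepsilon)$. □

For the lower bound we start from a prior that lies far from $\theta_0$ but is hard to distinguish from it. Its posterior is widely spread, but its posterior mean may still be accurate. We replace it by a random sample of its points. The sample is large enough to dominate the posterior, but so small that none of its points fits the data as well as a true parameter would. By (2.3), this lack of fit forces the risk to be large. The following lemma, proved in Section 5, makes this precise.

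LEMMA 3.2. *Let $\kappa\ge4$ and $r\ge83\sqrt\kappa$. Let $\pi$ be a finitely supported probability measure on $\{2r\le\|h\|\le4r\}$ with $Ef_\pi^{1/2}\ge e^{-\kappa}$. Then there is a probability measure $\mu$ on $\{0\}\cup\frac12\operatorname{supp}\pi$ such that*
$$
\mu\{0\}\ge e^{-270\kappa},\qquad E\|b_\mu\|^2\ge r\sqrt\kappa,\qquad E\mu_Z(h\ne0)\ge\tfrac12 .
$$

PROOF OF THEOREM 3.1. Write $\rho=\rho_n(\varepsilon)$. For every $t<\varepsilon$, the set $\Theta$ contains a point at distance $t$ from $\theta_0$. The point mass there has affinity $e^{-nt^2/8}$, so $\rho\ge\varepsilon$. For $\Pi\in\mathcal P$, Lemma 3.1 gives
$$
S_n\le\rho^2+D^2e^{-n\varepsilon^2/4}\le\rho^2+\varepsilon^2\le2\rho^2 .
$$
The upper bound for $R_n$ follows from (2.2). By (2.2) again, it suffices to prove the lower bound for $R_n$.

If $\rho<480\varepsilon$, a point mass at distance $\varepsilon/2$ belongs to $\mathcal P$ and has risk $\varepsilon^2/4\ge\varepsilon\rho/1920$. Assume from now on that $\rho\ge480\varepsilon$.

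Conditioning on $\mathbf Y_1,\dots,\mathbf Y_m$ turns a prior on $B$ into a posterior on $B$. This gives Le Cam's inequality $a_{m+n}(B)\le a_m(B)a_n(B)$. Contracting by a factor $40$ toward $\theta_0$ maps $B_{40t}$ into $B_t$. It leaves $h$ unchanged if $n$ is multiplied by $1600$. Hence
$$
a_n(B_{40t})\le a_{1600n}(B_t)\le a_n(B_t)^{1600}.
$$
With $t=\rho/80$ and $\kappa=n\varepsilon^2/800$, we obtain $a_n(B_t)\ge e^{-\kappa/2}$.

Divide $B_t$ into the shells $2^it\le\|\theta-\theta_0\|<2^{i+1}t$, $i\ge0$. The number of nonempty shells is
$$
J\le1+\log_2(80D/\varepsilon)\le8+n\varepsilon^2/5 .
$$
Since the square root is subadditive, some shell has $a_n\ge e^{-\kappa/2}/J$. If $C_0$ is large, this exceeds $e^{-\kappa}$, and $\kappa\ge4$. By the approximation used for Theorem 2.1, that shell carries a finitely supported prior with affinity at least $e^{-\kappa}$.

In terms of $h$, the shell lies in $\{2r\le\|h\|\le4r\}$, where
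$$
r\ge\sqrt n\,\rho/160\ge3\sqrt n\,\varepsilon\ge83\sqrt\kappa .
$$
Let $\Pi$ correspond to the measure $\mu$ of Lemma 3.2. It is carried by $\Theta$, by convexity. Its atom at $\theta_0$ gives $\varepsilon_n^2\le540\kappa/n\le\varepsilon^2$. Its risk is at least $r\sqrt\kappa/n\ge\varepsilon\rho/(160\sqrt{800})$. □

REMARK 3.1. Under the assumptions of the theorem, all Bayes estimators from $\mathcal P$ attain the rate $\varepsilon$ if and only if all the posteriors do, and both hold if and only if $\rho_n(\varepsilon)=O(\varepsilon)$. Otherwise the factor lost by the estimator is the square root of the factor lost by the posterior. The extremal prior depends on $n$. Fixed priors are considered in the next section.

REMARK 3.2. Let $\pi$ be uniform on $\{-x,x\}^d$. Jensen's inequality and $\log\cosh u\ge u^2/2-u^4/12$ give
$$
Ef_\pi^{1/2}\ge\exp\big(\tfrac12E\log f_\pi\big)\ge e^{-dx^4/8}. \tag{3.1}
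$$
Let $d\to\infty$ with $dx^2$ fixed. We find that $\rho_n(\varepsilon)=D$ when $\Theta$ is a ball of $\ell_2$ centered at $\theta_0$. The bound $D\varepsilon_n$ in Theorem 2.1 therefore has the correct order.

**4. Adaptation by mixing.** Fix $Q>0$, and for $q>0$ put
$$
\Theta_q=\Big\{\theta:\sum_i i^{2q}\theta_i^2\le Q\Big\},\qquad\varepsilon_{n,q}=n^{-q/(2q+1)}.
$$
Call a prior *$q$-optimal* if it has a finite second moment and
$$
\sup_{\theta_0\in\Theta_q}S_n(\theta_0,\Pi)\le C\varepsilon_{n,q}^2
$$
for some $C$ and all $n\ge1$. The normal priors of Belitser and Ghosal (2003) are $q$-optimal, by the proof of their Theorem 2.1. Remark 4.1 gives examples carried by $\Theta_q$. For $0<p\le q$, let
$$
\Delta_n=n^{(q-p)/((4p+1)(2q+1))}.
$$

THEOREM 4.1. *Let $0<p\le q$. Suppose that $\Pi$ is carried by $\Theta_p$ and that $\Pi\ge\lambda\Pi_q$ for some $\lambda>0$ and some $q$-optimal prior $\Pi_q$. Then, uniformly over $\theta_0\in\Theta_q$,*
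$$
R_n=O(\Delta_n\varepsilon_{n,q}^2),\qquad S_n=O(\Delta_n^2\varepsilon_{n,q}^2).
$$

This covers every countable mixture of optimal priors that are carried by their own ellipsoids and have smoothness at least $p$. The smoothness levels need not be separated. Neither bound can be improved, even with two components and at a fixed parameter value.

THEOREM 4.2. *Let $0<p<q$, let $\Pi_p$ be $p$-optimal and $\Pi_q$ be $q$-optimal, and let $\eta_n>0$ tend to zero. There are a prior $\nu$ on $\Theta_p$, a point $\theta_0\in\Theta_q$ and a subsequence of sample sizes such that the following holds for all $\delta,\lambda\in(0,1)$.*

*The prior $\Pi_p'=(1-\delta)\Pi_p+\delta\nu$ is $p$-optimal. For the mixture $\Pi=\lambda\Pi_p'+(1-\lambda)\Pi_q$, along the subsequence,*
$$
R_n(\theta_0,\Pi)\ge\eta_n\Delta_n\varepsilon_{n,q}^2\quad\text{eventually},
$$
$$
\Pi\{\|\theta-\theta_0\|^2\ge\eta_n\Delta_n^2\varepsilon_{n,q}^2\,|\,\mathbf X\}\to1\quad\text{in probability}.
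$$
*If $q<5p+1$, then also $P_{\theta_0}(\|\hat\theta-\theta_0\|^2\ge\eta_n\Delta_n\varepsilon_{n,q}^2)\to1$ along the subsequence. The conclusions remain true for weights $\lambda=\lambda_n\ge\exp(-\eta_nn\varepsilon_{n,q}^2)$.*

For $p=1$ and $q=2$, the minimax risk on $\Theta_q$ has order $n^{-20/25}$. The worst orders for mixtures of priors carried by the two ellipsoids are $n^{-19/25}$ for $R_n$ and $n^{-18/25}$ for $S_n$.

Theorem 4.2 is proved in Section 6. Theorem 4.1 needs two lemmas.

LEMMA 4.1. *If $\Pi$ is $q$-optimal, then $\sup_{\theta_0\in\Theta_q}\varepsilon_n(\theta_0,\Pi)=O(\varepsilon_{n,q})$.*

PROOF. Let $f_m$ be the integrated likelihood ratio of $\mathbf Y_1,\dots,\mathbf Y_m$, and put $S_0=\int\|\theta-\theta_0\|^2d\Pi$. Jensen's inequality under the posterior at time $m$ gives $E\log(f_{m+1}/f_m)\ge-S_m/2$. At time $n$, it gives
$$
-\frac{nS_n}2\le E\log\int e^{-\|h\|^2/2}d\mu_Z\le-\frac{n\varepsilon_n^2}2-E\log f_n .
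$$
Hence $\varepsilon_n^2\le S_n+n^{-1}\sum_{m=0}^{n-1}S_m=O(\varepsilon_{n,q}^2)$. □

The second lemma is Ingster's chi-square calculation at an exponentially small level.

LEMMA 4.2. *If $\Theta=\Theta_p$, $\theta_0\in\Theta_p$ and $n\varepsilon^2\ge1$, then*
$$
\rho_n(\varepsilon)^2\le C\big\{\varepsilon^2+(\varepsilon^2/n)^{2p/(4p+1)}\big\},
$$
*where $C$ depends only on $Q$.*

PROOF. Let $\kappa=n\varepsilon^2$, let $d\ge\kappa$ be an integer, and put
$$
a=\tfrac14\sqrt{\kappa/d},\qquad t=14\sqrt{\kappa d},\qquad V=\sum_{i\le d}(Z_i^2-1).
$$
If $\theta\in\Theta_p$ and $\|\theta-\theta_0\|^2\ge t/n+4Qd^{-2p}$, then $\sum_{i\le d}h_i^2\ge t$. For such $h$, the chi-square moment generating function gives
$$
Ee^{aV}\le e^{2a^2d},\qquad E\ell_he^{-aV}\le e^{a^2d-2at/3}.
$$
By the Cauchy–Schwarz inequality, every prior on such points has affinity at most $\exp(3a^2d/2-at/3)<e^{-\kappa}$. Thus
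$$
\rho_n(\varepsilon)^2\le14\varepsilon\sqrt{d/n}+4Qd^{-2p}.
$$
Take $d=\lceil\max\{\kappa,(n/\varepsilon^2)^{1/(4p+1)}\}\rceil$. □

PROOF OF THEOREM 4.1. Note that $(\varepsilon_{n,q}^2/n)^{p/(4p+1)}=\Delta_n\varepsilon_{n,q}$. By Lemmas 3.1 and 4.2, for any prior and any $\theta_0\in\Theta_p$,
$$
\varepsilon_n(\theta_0,\Pi)\le C\varepsilon_{n,q}\quad\Longrightarrow\quad E_{\theta_0}\int_{\Theta_p}\|\theta-\theta_0\|^2d\Pi(\theta|\mathbf X)\le C'\Delta_n^2\varepsilon_{n,q}^2, \tag{4.1}
$$
where $C'$ depends only on $C,p,q,Q$. Here
$$
\varepsilon_n(\theta_0,\Pi)^2\le\varepsilon_n(\theta_0,\Pi_q)^2+(2/n)\log(1/\lambda).
$$
Lemma 4.1 and (4.1) now bound $S_n$, and (2.2) bounds $R_n$. □

REMARK 4.1. For $l\ge1$, give weight $2^{-l}$ to the uniform distribution on a minimal $2^{-l}$-net in $\Theta_q$. The logarithm of its cardinality is $O(2^{l/q})$ [Belitser and Ghosal (2003), Lemma 6.4]. Hence $\varepsilon_n=O(\varepsilon_{n,q})$ uniformly on $\Theta_q$, and (4.1) with $p=q$ shows that this prior is $q$-optimal.

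When Theorem 4.2 is applied to such priors, both components satisfy the usual entropy and prior mass conditions. A general adaptation theorem therefore needs a further assumption, such as the one on coarse models in Ghosal, Lember and van der Vaart (2008). This is so even if only the posterior mean is of interest.

**5. Proof of Lemma 3.2.** The construction is a form of random coding, modeled on the random energy model of Derrida (1981) near its freezing point.

We use the following case of the reverse hypercontractive inequality of Borell (1982). Let $g$ be a positive function of a standard normal vector, and let $T_\beta g(z)=Eg(\beta z+\sqrt{1-\beta^2}Z)$. Then, for $0\le\beta\le1/2$,
$$
E(1/T_\beta g)\le(Eg^{1/2})^{-2}. \tag{5.1}
$$
Note that $T_\beta\ell_h=\ell_{\beta h}$.

Let $\nu$ be the image of $\pi$ under $h\mapsto h/2$, so that $r\le\|h\|\le2r$ on its support. Put $s=\sqrt{10\kappa}$. Then $s^2\ge40$ and $r\ge26s$. For $h\in\operatorname{supp}\nu$, define
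$$
U_h=\frac{\langle h,Z\rangle}{\|h\|},\qquad\xi_h=\|h\|-U_h,\qquad M_h=e^{(\|h\|-s)^2/2}.
$$
Let $N_h$ be independent Poisson variables with means $M_h\nu\{h\}$, independent of $Z$. Set
$$
\nu'=\sum_h\frac{N_h}{M_h}\delta_h,\qquad\alpha=e^{-26s^2},\qquad\mu=\frac{\alpha\delta_0+\nu'}{\alpha+|\nu'|},
$$
where $|\nu'|$ is the total mass. Write $w=\mu_Z(h\ne0)$, and let $E_N$ denote expectation over the $N_h$.

We first show that
$$
E_NEw\ge0.97. \tag{5.2}
$$
Let $\tau=3s/r$, so that $3s\le\tau\|h\|\le6s$. By (5.1) with $g=f_\pi$ and $\beta=(1-\tau)/2$, and Markov's inequality,
$$
P\Big(\int\ell_{(1-\tau)h}\,d\nu<e^{-3\kappa}\Big)\le e^{-\kappa}.
$$
Put $\zeta_h=\xi_h-\tau\|h\|$. Under the law of $Z$ tilted by $\ell_{(1-\tau)h}$, this variable is standard normal. Therefore
$$
E\int_{|\zeta_h|>s}\ell_{(1-\tau)h}\,d\nu\le e^{-s^2/2}=e^{-5\kappa}.
$$
It follows that, with probability at least $1-e^{-\kappa}-2e^{-2\kappa}>0.98$,
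$$
\int_{|\zeta_h|\le s}\ell_{(1-\tau)h}\,d\nu\ge\tfrac12e^{-3\kappa}. \tag{5.3}
$$
If $|\zeta_h|\le s$, then $\xi_h\ge2s$, and direct calculation gives
$$
\log\frac{\ell_h}{\ell_{(1-\tau)h}}=-\frac{\tau^2\|h\|^2}2-\tau\|h\|\zeta_h\ge-24s^2,
$$
$$
\log\frac{\ell_h}{M_h}=-\|h\|(\xi_h-s)-\frac{s^2}2\le-26s^2 .
$$
Fix $Z$ satisfying (5.3), and consider $H'=\int_{|\zeta_h|\le s}\ell_h\,d\nu'$. By the first inequality, its mean $H$ is at least $\frac12e^{-3\kappa-24s^2}\ge e^{-25s^2}$. By the second, its variance is at most $e^{-26s^2}H$. Thus $H'\ge H/2$ with conditional probability at least $1-4e^{-s^2}$. On that event,
$$
w\ge\frac{H'}{\alpha+H'}\ge\frac1{1+2e^{-s^2}} .
$$
This proves (5.2).

Next, $\|h\|^2-\langle h,Z\rangle=\|h\|\xi_h\ge rs-2r(s-\xi_h)_+$ on the support of $\nu$. Also, $\mu_Z\{h\}\le N_h$ for $h\ne0$. For every realization of the $N_h$, identity (2.3) therefore gives
$$
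E\|b_\mu\|^2\ge r\Psi,\qquad\text{where}\quad\Psi=sEw-2\sum_hN_hE(s-\xi_h)_+ .
$$
For a standard normal $U$ and $x\ge0$, we have $E(U-x)_+\le(2\pi)^{-1/2}e^{-x^2/2}$. Taking $x=\|h\|-s$ gives $E(s-\xi_h)_+\le0.4/M_h$. The sum in $\Psi$ thus has $E_N$-mean at most $0.4$.

Since $E_N|\nu'|=1$, the event $|\nu'|>8$ has probability at most $1/8$. By (5.2),
$$
E_N\big[\Psi\,1\{|\nu'|\le8\}\big]\ge(0.97-0.125)s-0.8\ge s/2 .
$$
Choose a realization with $|\nu'|\le8$ and $\Psi\ge s/2$. For it, $Ew\ge1/2$ and $E\|b_\mu\|^2\ge rs/2\ge r\sqrt\kappa$. Moreover, $\mu\{0\}\ge\alpha/9\ge e^{-270\kappa}$. □

**6. Proof of Theorems 2.2 and 4.2.** We first take products to obtain bounds in probability. We then combine the priors for different sample sizes into a single prior. Put $A=1080$.

LEMMA 6.1. *For every integer $k\ge1$ and every $r\ge166$, there is a finitely supported probability measure $\mu=\mu_{k,r}$ on the first $k\lceil r^4\rceil$ coordinates such that $\|h\|^2\le kr^2$ on its support and $\mu\{0\}\ge e^{-Ak}$. With $T=\|b_\mu\|^2$, it satisfies*
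$$
ET\ge2kr,\qquad P(T<kr)\le2r/k,\qquad E\mu_Z(\|h\|^2<kr^2/4)\le4/k .
$$

PROOF. Let $d=\lceil r^4\rceil$, and let $\pi$ be uniform on $\{\pm2r/\sqrt d\}^d$. By (3.1), Lemma 3.2 applies with $\kappa=4$. It gives a measure on $\{0\}\cup\{\|h\|=r\}$. Take the product of $k$ copies on disjoint blocks of coordinates.

Then $T$ is a sum of $k$ independent variables in $[0,r^2]$, each with mean at least $2r$. In particular, $\operatorname{var}T\le r^2ET$. If $Z$ is drawn first and then $h$ from $\mu_Z$, the variable $\|h\|^2/r^2$ is binomial with $k$ trials and success probability at least $1/2$. Chebyshev's inequality gives both probability bounds. □

LEMMA 6.2. *Let $\Lambda$ be a finite measure on $\ell_2$, let $\theta'\in\ell_2$, and let $m\ge1$. For some $\sigma\in\{-1,1\}^m$, the point $\theta''=\theta'+n^{-1/2}(\sigma,0,0,\dots)$ satisfies*
$$
E_{\theta''}\Big(\int\frac{dP_\theta}{dP_{\theta''}}\,d\Lambda(\theta)\Big)^{1/2}\le|\Lambda|^{1/2}e^{-m/10}.
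$$

PROOF. Let $p_\sigma$ and $p_\Lambda$ be the densities of $P_{\theta''}$ and $\int P_\theta\,d\Lambda$ with respect to $P_{\theta'}$. The left side is $\int\sqrt{p_\sigma p_\Lambda}$. By the Cauchy–Schwarz inequality, its average over $\sigma$ is at most
$$
|\Lambda|^{1/2}\Big(4^{-m}\sum_{\sigma,\sigma'}\int\sqrt{p_\sigma p_{\sigma'}}\Big)^{1/2}=|\Lambda|^{1/2}\Big(\frac{1+e^{-1/2}}2\Big)^{m/2}\le|\Lambda|^{1/2}e^{-m/10}.\qquad\square
$$

Now let $\Gamma$ be a finite measure with a finite first moment. Let the integers $k_n$ and the numbers $r_n$ satisfy
$$
k_n/n\to0,\qquad k_n/\log n\to\infty,\qquad166\le r_n\le n\quad\text{for large }n .
$$
We construct sample sizes $n_j$, points $\theta^{(j)}$, priors $\nu_j$ and weights $w_j$, starting from $\theta^{(0)}=0$. At stage $j$, abbreviate $n=n_j$, $k=k_n$ and $r=r_n$. Obtain $\theta^{(j)}$ from Lemma 6.2 with
$$
\theta'=\theta^{(j-1)},\qquad m=10(A+3)k,\qquad d\Lambda=(1+\|\theta\|)\,d\Big(\Gamma+\delta_0+\sum_{i<j}w_i\nu_i\Big).
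$$
Let $\nu_j$ be the law of $\theta^{(j)}+n^{-1/2}h$ for $h\sim\mu_{k,r}$, and let $w_j=e^{-k}$.

Both the step length $(m/n)^{1/2}$ and $v_j=w_j\int(1+\|\theta\|)\,d\nu_j$ can be made arbitrarily small by taking $n_j$ large. We may therefore let $n_j$ increase so fast that the step lengths have sum at most one, $\sum_jv_j\le1$, and, at every stage $j$,
$$
\sum_{i>j}v_i\le e^{-2(A+3)k},\qquad\sqrt n\,\|\theta_0-\theta^{(j)}\|\le e^{-k}, \tag{6.1}
$$
where $\theta_0=\lim_j\theta^{(j)}$. Put
$$
\nu=\sum_jw_j\nu_j+\Big(1-\sum_jw_j\Big)\delta_0 .
$$
Each $\theta^{(j)}$ is an atom of $\nu$, so $\theta_0$ is in its support.

LEMMA 6.3. *Let $\Pi_n=\Gamma_n+\gamma_n\nu$ be priors with $0\le\Gamma_n\le\Gamma$ and with $\gamma_n\ge e^{-k_n}$ for large $n$. Then, under $\theta_0$ and along $n=n_j$:*

(a) *$R_n(\theta_0,\Pi_n)\ge k_nr_n/n$ eventually;*

(b) *$\Pi_n\{\|\theta-\theta_0\|^2\ge k_nr_n^2/(5n)\,|\,\mathbf X\}\to1$ in probability;*

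(c) *if $r_n/k_n\to0$, then $P_{\theta_0}\{\|\hat\theta-\theta_0\|^2\ge k_nr_n/(2n)\}\to1$.*

PROOF. Write $\Pi_n=\gamma_nw_j\nu_j+\Pi^-$, and take likelihood ratios with respect to $P_{\theta^{(j)}}$. The atom of $\nu_j$ at $\theta^{(j)}$ shows that the first part has integrated likelihood ratio at least $e^{-(A+2)k}$. Put
$$
F=\int(1+\|\theta\|)\frac{dP_\theta}{dP_{\theta^{(j)}}}\,d\Pi^-(\theta).
$$
By the choice of $\theta^{(j)}$ and (6.1), $E_{\theta^{(j)}}F^{1/2}\le Ce^{-(A+3)k}$, with $C$ independent of $j$. For large $j$, the event $\Omega_j=\{F\le e^{-(A+3)k}\}$ therefore has $P_{\theta^{(j)}}$-probability at least $1-e^{-k}$.

On $\Omega_j$, the posterior is within $e^{-k}$ in total variation of the posterior from $\nu_j$. The mean $\hat\theta_j$ of the latter has norm at most $1+n$, so that $\|\hat\theta-\hat\theta_j\|\le(2+n)e^{-k}$. Let $T=n\|\hat\theta_j-\theta^{(j)}\|^2$. By (6.1), on $\Omega_j$ and for large $j$,
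$$
n\|\hat\theta-\theta_0\|^2\ge\big(\sqrt T-o(1)\big)_+^2\ge\tfrac34T-1 .
$$
Also by (6.1), $P_{\theta_0}$ and $P_{\theta^{(j)}}$ are within $e^{-k}$ in total variation. Since $T\le kr^2\le n^3$, Lemma 6.1 gives
$$
E_{\theta_0}[T1_{\Omega_j}]\ge2kr-2n^3e^{-k}=2kr-o(1).
$$
This proves (a). The same comparisons turn the two probability bounds of Lemma 6.1 into (b) and (c). □

PROOF OF THEOREM 2.2. Take $\Gamma=0$ and $\Pi=\nu$.

For (i), let $k_n=\lceil\sqrt n\rceil$ and $r_n=(n/k_n)^{1/2}$. Then $\nu$ is carried by the ball of radius $2$, and Lemma 6.3(b) applies.

For (ii), choose $\omega_n\to\infty$ so slowly that $\omega_n\le n^{1/5}$ and $\psi(1+\omega_n^{3/2})\le n$ for large $n$. Let $k_n=\lfloor n/\omega_n\rfloor$ and $r_n=\omega_n^2$. The prior $\nu_j$ is carried by the ball of radius $1+\omega_{n_j}^{3/2}$, so
$$
\int\psi(\|\theta\|)\,d\nu\le\psi(0)+\sum_jn_je^{-k_{n_j}}<\infty .
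$$
Since $r_n/k_n\to0$ and $k_nr_n/n\to\infty$, Lemma 6.3(c) gives the assertion. □

PROOF OF THEOREM 4.2. Increasing $\eta_n$ strengthens the theorem, so assume that $\eta_n\ge1/\log n$ for large $n$. Apply the construction with
$$
\Gamma=\Pi_p+\Pi_q,\qquad k_n=\lceil\eta_n^{1/2}n\varepsilon_{n,q}^2\rceil,\qquad r_n=\Delta_n .
$$
The squared Sobolev norm of order $q$ of a step is at most $m^{2q+1}/n=o(1)$. The squared Sobolev norm of order $p$ of $n^{-1/2}h$, for $h$ in the support of $\mu_{k,r}$, is at most
$$
(k\lceil r^4\rceil)^{2p}\,\frac{kr^2}n=o\Big((n/\varepsilon_{n,q}^2)^{2p}(\Delta_n\varepsilon_{n,q})^{8p+2}\Big)=o(1).
$$
If the $n_j$ are large enough, then $\theta_0\in\Theta_q$ and $\nu(\Theta_p)=1$.

Outside $\Theta_p$, the posterior from $\Pi_p'$ is dominated by the posterior from $\Pi_p$. On $\Theta_p$, apply Lemma 4.1 to $\Pi_p$, and then (4.1) with $q=p$ to $\Pi_p'\ge(1-\delta)\Pi_p$. Together these show that $\Pi_p'$ is $p$-optimal.

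The mixture has the form required in Lemma 6.3, with $\gamma_n=\delta\lambda_n\ge e^{-k_n}$ for large $n$. We have
$$
k_nr_n/n\ge\eta_n^{1/2}\Delta_n\varepsilon_{n,q}^2,\qquad k_nr_n^2/n\ge\eta_n^{1/2}\Delta_n^2\varepsilon_{n,q}^2,
$$
and $r_n/k_n\to0$ if $q-p<4p+1$. Lemma 6.3 now gives all the remaining assertions. □

REMARK 6.1. If $q\ge5p+1$, the same proof with $r_n=n^{1/(4q+2)}$ shows that the Bayes estimator can still lose a power of $n$ in probability. In that range we have determined the exact power only for the risk.

**7. Other models.** Let $Y_1,Y_2,\dots$ be i.i.d. with law $P_0$ and density $p_0$ on any measurable space. Let $\Pi$ be a prior on a jointly measurable family of densities $p_\theta$ with respect to the same measure. Put
$$
K(\theta)=\int p_0\log\frac{p_0}{p_\theta},\qquad\hat p_n=\int p_\theta\,d\Pi(\theta|Y_1,\dots,Y_n).
$$
Gaussian integration by parts can now be replaced by the harmonic mean identity for leave-one-out predictive densities [see Gelfand and Dey (1994)].

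THEOREM 7.1. *Suppose that $\Pi(K(\theta)<\delta)>0$ for every $\delta>0$, and that $K(\theta)\le K_0<\infty$ for $\Pi$-almost all $\theta$. Then $E\int|\hat p_n-p_0|\to0$. If, in addition, $p_0\le Bp_\theta$ for some constant $B$ and $\Pi$-almost all $\theta$, then $E\int p_0\log(p_0/\hat p_n)\to0$.*

PROOF. Let $g_\theta=p_\theta/p_0$ and
$$
K_n=-E\log\int\prod_{i\le n}g_\theta(Y_i)\,d\Pi(\theta).
$$
Jensen's inequality gives $0\le K_n\le n\delta-\log\Pi(K<\delta)$, so $K_n=o(n)$.

Fix $B>1$ and put $u_\theta=\min(B,p_0/p_\theta)$. Under $p_\theta$, this variable lies in $[0,B]$ and has mean at most one. By Hoeffding's lemma, for $t>0$,
$$
E\int\exp\Big\{t\sum_{i\le n}(u_\theta(Y_i)-1)-\frac{nt^2B^2}8\Big\}\prod_{i\le n}g_\theta(Y_i)\,d\Pi(\theta)\le1 .
$$
By Jensen's inequality, as in the proof of Theorem 2.1, the expected posterior mean of the exponent is at most $K_n$. Symmetry in the observations and optimization over $t$ give
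$$
E\int u_\theta(Y_n)\,d\Pi(\theta|Y_1,\dots,Y_n)\le1+\beta_n,\qquad\beta_n=B\sqrt{K_n/(2n)}. \tag{7.1}
$$
Put $\hat g=\hat p_{n-1}/p_0$ and
$$
a(y)=\int\min\{1,Bg_\theta(y)\}\,d\Pi(\theta|Y_1,\dots,Y_{n-1}).
$$
By Bayes' formula, the left side of (7.1) equals $E\int(a/\hat g)\,dP_0$.

Since $\int(\log g_\theta)_+\,dP_0\le1$, Markov's inequality gives $P_0(g_\theta<1/B)\le\eta$, where $\eta=(K_0+1)/\log B$. Hence $\int a\,dP_0\ge1-\eta$. Also, $\int a\hat g\,dP_0\le1$. Expanding the square, we obtain
$$
E\int a\frac{(1-\hat g)^2}{\hat g}\,dP_0\le\beta_n+2\eta .
$$
By the Cauchy–Schwarz inequality,
$$
\tfrac12E\int|\hat p_{n-1}-p_0|=E\int(1-\hat g)_+\,dP_0\le\eta+\sqrt{\beta_n+2\eta}.
$$
Let $n\to\infty$ and then $B\to\infty$.

If $p_0\le Bp_\theta$, then $a=1$. Inequality (7.1) and $\log x\le x-1$ then give $E\int p_0\log(p_0/\hat p_{n-1})\le\beta_n$. □

REMARK 7.1. Barron (1987) obtained convergence of the Kullback–Leibler risk in the Cesàro sense from the prior mass condition, and asked about ordinary convergence. Theorem 7.1 gives it when the ratios $p_0/p_\theta$ are uniformly bounded.

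Some restriction is necessary, even for $L_1$ consistency. In the example of Theorem 2.2(ii), the posterior from $\nu_j$ is a product over blocks, so its covariance operator has norm at most $r_n^2/n\to0$. Consider the projection of $\mathbf Y_{n+1}-\theta_0$ on the direction of $\hat\theta_j-\theta_0$. Under the corresponding predictive law, it has bounded variance and a mean that tends to infinity in probability. Under the true law it is standard normal. Since the full posterior is within $e^{-k}$ of this posterior on $\Omega_j$, we get $\int|\hat p_n-p_0|\to2$ in probability along the subsequence.
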